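# Characterizing the Posterior Ratio for Multiclass Classification: Transfer Learning from a Geometric Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Many transfer learning methods treat the target class posterior as a simple transformation of the source posterior. We ask which transformations let source data replace target data when only the target Bayes classifier is modeled. Suppose the transformation is a known diffeomorphism of the open simplex, the tasks share their input distribution, and source posteriors are bounded away from zero. With $2^D$ candidate classifiers, $n$ target samples and $n'$ source samples, the minimax excess risk then has order either $\min\{1,\sqrt{D/(n+n')}\}$ or $\min\{1,\sqrt{D/n}\}$.

Our main theorem concerns three or more labels. If a group of such transformations can carry any posterior to any other, and all its members have the first rate, then each member is a *posterior ratio*, up to temperature and relabeling. Under the multinomial probit link, for example, almost every shift of the scores gives the second rate.

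In the other direction, for an unknown log-linear posterior ratio and a bounded joint density ratio, we construct a single frozen source classifier that can be adapted at a target sample cost governed by the dimension of the ratio. This construction is not computationally efficient.

## 1 Introduction

In transfer learning, a classifier for a *target task* must be built from a small dataset $\mathcal D_P$, while a much larger dataset $\mathcal D_Q$ is available for a related *source task*. Any use of $\mathcal D_Q$ rests on an assumption about how the tasks differ. Liu and Fukumizu [1] placed this assumption on the *posterior ratio* $p(y|x)/q(y|x)$. Their classifier is the product of a complicated source classifier, trained once, and a simple ratio, trained for each new task. They proved that their ratio estimator is consistent.

A ratio is only one way to describe a simple difference. When a diagnostic system moves to a new hospital, one may multiply its class probabilities by weights. One may equally add a correction to its scores on the probit scale, or on any other scale. In [1] the ratio is motivated by exponential families. Is it merely a convenient choice?

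One line of work estimates the source posterior and then corrects it [2, 3]. Maity et al. [3] add a linear term to the log-odds of a binary label, obtain nearly minimax rates, and note that other links can be treated similarly. However, this approach needs an accurate estimate of $q(y|x)$, as does the nearest-neighbor normalization in [1]. For complicated inputs, that can be far harder than finding a good decision rule.

Another line of work models only the decision rule, as is usual in statistical learning theory [4, 5]. Hanneke and Kpotufe [6] obtain minimax transfer rates from an assumed inequality between source and target excess risks. However, this leaves open which changes of the posterior allow transfer.

Our first contribution is a dichotomy. For a known smooth invertible change of posterior, with no covariate shift and with posteriors bounded away from zero, the source sample either counts in full or does not improve the minimax rate at all. The outcome depends on whether the change keeps decision boundaries flat in the probability simplex (Theorem 1).

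Second, and mainly, we identify the models of change that fall on the good side. With at least three labels, every transitive group of smooth flat changes consists of posterior ratios, up to temperature and relabeling (Theorem 2). We assume no link function, parametrization, commutativity or symmetry between labels.

Finally, we show that the two-part classifier of [1] works in this setting if its source part is trained suitably. For an unknown log-linear ratio and a bounded joint density ratio, one frozen classifier serves all targets, with fast rates under low noise (Theorem 3).

Several earlier results are related. That convexity governs which properties of a distribution can be learned by minimizing an average loss is a basic idea of property elicitation [7, 8, 9], and Theorem 1 is a quantitative use of it. The family of maps in Theorem 2 was characterized by Chambers, Masatlioglu and Raymond [10] through a different requirement, namely commuting with conditioning. Minami et al. [11] characterize affine output transformations for transfer in regression. Chamberlain's theorem [12], which singles out the logit in binary panel data, is similar in spirit. We know of no earlier characterization of the posterior ratio by the value of source data.

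These are worst-case statements. They do not say that other links fail when the source posterior can be estimated accurately. The uniqueness theorem is false for two labels, and we do not treat non-smooth or non-invertible changes.

## 2 Problem Setting

Labels lie in $[K]=\{1,\dots,K\}$ and inputs in a measurable space $\mathcal X$. We observe independent datasets
$$\mathcal D_Q\sim Q^{\otimes n'},\qquad \mathcal D_P\sim P^{\otimes n}.$$
The input distributions are $Q_X$ and $P_X$. The posteriors $q(\cdot|x)$ and $p(\cdot|x)$ take values in the open simplex
$$\Delta=\Big\{q\in\mathbb R^K:\ q_a>0\text{ for all }a,\ \sum_a q_a=1\Big\}.$$
We write $e_1,\dots,e_K$ for its vertices, $c=(1/K,\dots,1/K)$ for its center, and $V=\{v\in\mathbb R^K:\sum_a v_a=0\}$ for its tangent space. Hyperplanes meeting $\Delta$ are understood as affine hyperplanes of $c+V$. Permutations act on vectors by permuting coordinates. Smooth means $C^\infty$.

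The excess risk of a classifier $h:\mathcal X\to[K]$ is
$$\mathcal E_P(h)=\mathbb E_{P_X}\Big[\max_y p(y|X)-p(h(X)|X)\Big].$$
The learner is given a class $\mathcal H$ that contains or approximates a Bayes classifier of $P$, and it may output any classifier. No regularity of $x\mapsto q(\cdot|x)$ is assumed beyond measurability. For infinite classes we adopt the usual measurability conventions.

## 3 Modeling the Change

### 3.1 Flat and Curved Changes

We begin with the most favorable case, in which the relation between the tasks is known exactly.

**Definition 1 (Change).** A *change* is a smooth diffeomorphism $T:\Delta\to\Delta$. For $\kappa>0$, its minimax risk is
$$M_{T,\kappa}(n,n',D)=\sup_{\mathcal X,\ |\mathcal H|\le 2^D}\ \inf_{\hat h}\ \sup_{(P,Q)}\ \mathbb E\,\mathcal E_P(\hat h).$$
The inner supremum is over pairs such that $P_X=Q_X$, $q(y|x)\ge\kappa$, $p(\cdot|x)=T(q(\cdot|x))$, and $\mathcal H$ contains a Bayes classifier of $P$. The learner knows $T$ and $\mathcal H$.

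The Bayes rule divides $\Delta$ into cells, which are separated by walls:
$$C_a=\{p:\ p_a>p_b\text{ for all }b\ne a\},\qquad W_{ab}=\{p:\ p_a=p_b>p_d\text{ for all }d\ne a,b\}.$$

**Definition 2 (Flat Change).** A change $T$ is *flat* if each $T^{-1}(W_{ab})$ is contained in a hyperplane. Otherwise it is *curved*.

**Theorem 1 (Value of the Source).** *For every change $T$ there is $\kappa_0>0$ such that, for $0<\kappa\le\kappa_0$ and all integers $n,n',D\ge1$,*
$$M_{T,\kappa}(n,n',D)\asymp
\begin{cases}
\min\{1,\sqrt{D/(n+n')}\}&\text{if $T$ is flat},\\[2pt]
\min\{1,\sqrt{D/n}\}&\text{if $T$ is curved}.
\end{cases}$$
*The implied constants depend only on $T$ and $\kappa$.*

*Proof.* **Upper bounds.** Empirical risk minimization on $\mathcal D_P$ gives $O(\sqrt{D/n})$. It remains to obtain $O(\sqrt{D/n'})$ for flat $T$.

Put $z=T^{-1}(c)$, $A=d(T^{-1})_c$ and $u(q)=A^{-1}(q-z)$. The map $u$ is affine on $c+V$. The hypersurface $T^{-1}(W_{ab})$ is open in a hyperplane and has $z$ in its closure. By continuity of tangent spaces, this hyperplane is $\{u_a=u_b\}$.

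Fix $a$. The $K-1$ hyperplanes $\{u_a=u_b\}$ contain the boundary of $T^{-1}(C_a)$ in $\Delta$. They cut $\Delta$ into open convex orthants with apex $z$, each of which is contained in $T^{-1}(C_a)$ or disjoint from it. Since $T(z+tAv)=c+tv+o(t)$, the only orthant contained in it is $\{u_a>u_b\text{ for all }b\neq a\}$. Taking closures gives
$$\operatorname{argmax}_a T(q)_a=\operatorname{argmax}_a u_a(q).$$

Suppose $\min_y q_y\ge\kappa$, fix $b$, and let $t=\max_a u_a(q)-u_b(q)$. At $q'=q+tA(e_b-c)$ the coordinate $u_b$ is maximal. For small $t$ we have $\min_y q'_y\ge\kappa/2$, and $T$ is Lipschitz on that region. Hence
$$\max_a T(q)_a-T(q)_b\le Ct.$$
After enlarging $C$ this holds for all $t$, since the left side is at most one.

Because $u$ is affine, it follows that $\mathcal E_P(h)\le C\,(U(h^*)-U(h))$, where $U(h)=\mathbb E_Q\,u_{h(X)}(e_Y)$ and $h^*\in\mathcal H$ is a Bayes classifier. Maximizing the empirical version of $U$ over $\mathcal H$ gives $O(\sqrt{D/n'})$ by Hoeffding's inequality.

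**Lower bounds.** If $T$ is curved, choose $K$ affinely independent points $z^i$ in one set $T^{-1}(W_{ab})$. If $T$ is flat, choose a single point $z^1$ in any such set. Let $\kappa_0$ be half the smallest coordinate of these points. For small $\gamma>0$ define
$$z^{i,\pm}=T^{-1}\big(T(z^i)\pm\gamma(e_a-e_b)\big).$$
All their coordinates exceed $\kappa_0$. The top label of $T(z^{i,+})$ is $a$ and that of $T(z^{i,-})$ is $b$, each with a margin of at least $\gamma$.

In the flat case let $w_1^\pm=1$. In the curved case let $w_i^\pm$ be the barycentric coordinates of $K^{-1}\sum_i z^i$ with respect to the points $z^{i,\pm}$. Then $w_i^\pm=1/K+O(\gamma)>0$. Set
$$\bar q^\pm=\sum_i w_i^\pm z^{i,\pm},\qquad \bar p^\pm=\sum_i w_i^\pm T(z^{i,\pm}).$$
In both cases $\bar q^+-\bar q^-$ and $\bar p^+-\bar p^-$ are $O(\gamma)$. In the curved case $\bar q^+=\bar q^-$ exactly.

Give $\mathcal X=[D]\times[L]$ the uniform distribution, with $L=8(n+n')^2$. Let $\mathcal H$ consist of the $\{a,b\}$-valued classifiers that depend only on the first coordinate. For $\xi\in\{+,-\}^D$, independently at each input $(j,l)$, take the source posterior to be $z^{i,\xi_j}$ with probability $w_i^{\xi_j}$. Every outcome is an admissible pair with the same Bayes classifier $h_\xi\in\mathcal H$, and $\mathcal E_P(h)\ge\gamma P_X(h\ne h_\xi)$.

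Average the law of the data over these outcomes. The probability that an input repeats is at most $1/8$. Given distinct inputs, the labels are independent, with posteriors $\bar q^{\xi_j}$ in the source and $\bar p^{\xi_j}$ in the target. Put $m=n$ in the curved case and $m=n+n'$ in the flat case. By Pinsker's inequality, changing one entry of $\xi$ changes the averaged law by at most $C\gamma\sqrt{m/D}+1/4$ in total variation.

Choose $\gamma=c_0\min\{1,\sqrt{D/m}\}$ so that this is at most $1/2$. For uniform $\xi$, every learner then disagrees with $h_\xi$ at each input with probability at least $1/4$. Its average excess risk is at least $\gamma/4$. ∎

The input space in the lower bound has size polynomial in $D$ and $n+n'$. With $d$ binary features, the obstruction therefore persists until the sample size is exponential in $d$.

### 3.2 Uniqueness of the Posterior Ratio Model

In practice one specifies a family $\mathcal T$ of possible changes and lets the data choose among them. We make two assumptions on this family.

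**Assumption 1 (Composition).** $\mathcal T$ is a group under composition.

A transfer can thus be reversed, and two successive transfers are again a transfer of the same kind.

**Assumption 2 (Transitivity).** For all $q,p\in\Delta$, some $T\in\mathcal T$ satisfies $T(q)=p$.

At a single input, the model does not rule out any target posterior in advance.

**Theorem 2 (Uniqueness).** *Let $K\ge3$, and let $\mathcal T$ be a family of changes satisfying Assumptions 1 and 2. All members of $\mathcal T$ are flat if and only if each member has the form*
$$T(q)_a=\frac{g_a\,q_{\pi(a)}^{\tau}}{\sum_b g_b\,q_{\pi(b)}^{\tau}}\tag{1}$$
*for some weights $g_a>0$, exponent $\tau\ne0$ and permutation $\pi$. Every other such family contains a change whose minimax risk, for all small $\kappa$, has order $\min\{1,\sqrt{D/n}\}$ however large $n'$ is.*

If confident predictions stay confident, meaning that $T(q)\to e_a$ as $q\to e_a$, then $\pi$ is the identity and $\tau>0$. In that case (1) makes the same decisions as the posterior ratio with weights $g_a^{1/\tau}$.

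For $K=2$ every change is flat, because the only wall is a point. Neither assumption can be dropped. The changes that are the identity outside $C_1$ form a flat group that is not transitive. Applying them after ratio maps gives a flat transitive family that is not contained in (1).

The main step is to show that a flat group has a hidden additive scale. For a $V$-valued map $\psi$, write $\psi_{ab}=\psi_a-\psi_b$.

**Lemma 1.** *Let $K\ge3$, and let $\mathcal T$ be a transitive group of flat changes. Either all its members have the form (1) with $\tau=1$, or there is a local diffeomorphism $\psi:\Delta\to V$ with $\psi(c)=0$, $d\psi_c=\mathrm{id}$, and the following two properties. For each $T\in\mathcal T$,*
$$\psi\circ T=\tau_T\pi_T\psi+v_T\tag{2}$$
*for a scalar $\tau_T\neq0$, a permutation $\pi_T$ and a vector $v_T\in V$. For all $q,q'\in\Delta$ and $a\ne b$,*
$$\operatorname{sign}\big(\psi_{ab}(q')-\psi_{ab}(q)\big)=\operatorname{sign}\,(d\psi_{ab})_q(q'-q).\tag{3}$$

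The shape of the simplex then forces $\psi$ to be logarithmic. Both proofs are in the appendix.

A *link* is a smooth diffeomorphism $\sigma:V\to\Delta$. Adding $v$ to the scores gives the change $T_v(q)=\sigma(\sigma^{-1}(q)+v)$. This is the multiclass form of the adjustment in [3].

**Corollary 1 (Links).** *Let $K\ge3$. All $T_v$ are flat if and only if $\sigma(u)=\operatorname{softmax}(Mu+b)$ for some $M\in GL(V)$ and $b\in V$. For any other real-analytic link, $T_v$ is curved for almost every $v$, and hence for arbitrarily small $v$.*

*Proof.* A link of the stated form generates ratio maps, which are flat.

Conversely, the $T_v$ form a transitive group. If all are flat, Theorem 2 shows that they act on centered log-probabilities as $u\mapsto\tau_v\pi_vu+b_v$. The map $v\mapsto\pi_v$ is a homomorphism from a divisible group to a finite group, so it is trivial. For $v\ne0$ the map $T_v$ has no fixed point, so $\tau_v=1$. The centered logarithm $\ell$ of $\sigma$ therefore satisfies $\ell(u+v)=\ell(u)+b_v$. Being continuous, it is affine.

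If some $T_v$ is curved, there are $p^1,\dots,p^K$ in one wall for which $v\mapsto\det[T_{-v}(p^1),\dots,T_{-v}(p^K)]$ is not identically zero. For analytic $\sigma$ this function is analytic, so its zero set is null. ∎

The multinomial probit link with independent standard normal errors is analytic. Its probabilities have Gaussian tails, so it is not of softmax form, and the last statement applies.

## 4 Estimating the Composite Classifier

We now let the ratio be unknown and depend on the input, as in [1]. Given features $f(y,x)\in\mathbb R^s$, put
$$g_\theta(y,x)=\exp\Big(\theta^\top f(y,x)-\max_b\theta^\top f(b,x)\Big)\in(0,1].$$
We build a source classifier $\hat q$ from $\mathcal D_Q$, $\mathcal H$ and $f$ alone. It is then frozen, and the target data are used only to choose $\theta$:
$$h_\theta(x)=\operatorname{argmax}_y\,g_\theta(y,x)\,\hat q(y|x),\qquad 
\hat\theta\in\operatorname{argmin}_{\theta\in\mathbb R^s}\sum_{(x,y)\in\mathcal D_P}\mathbf 1\{h_\theta(x)\ne y\}.\tag{4}$$
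Ties go to the smallest label.

The construction of $\hat q$ combines defensive forecasting [13], second-order multiplicative updates [14], whose connection with fast rates is known [15], and the centerpoint theorem [16]. Let $m=\lfloor n'/2\rfloor$.

**Choosing tests.** The *signature* of $(h,\theta)\in\mathcal H\times\mathbb R^s$ at $x$ consists of $h(x)$ and the signs of
$$\theta^\top\big(f(a,x)-f(b,x)\big)-i/m,\qquad a,b\in[K],\quad i=0,\dots,m^2.$$
Let $\mathcal N$ contain one pair for each pattern of signatures on the first $m$ source inputs. A *test* is a tuple $j=(h,\theta,a,\eta)$ with $(h,\theta)\in\mathcal N$, $a\in[K]$ and $\eta\in\{2^{-1},\dots,2^{-n'-3}\}$. For a probability vector $v$, define
$$d_j(x,v)=g_\theta(h(x),x)\,v_{h(x)}-g_\theta(a,x)\,v_a\in[-1,1].$$
For a distribution $\mu$ over forecasts $v$, define
$$A_j(x,\mu)=\mathbf 1\{a\ne h(x)\}\ \mu\{v:\ d_j(x,v)\le0\}.$$
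This is the chance that the reweighted forecast ranks a competing label $a$ at least as high as $h(x)$.

**Forecasting.** Fix a finite set $\Gamma\subset\Delta$ that is within $\ell_1$ distance $1/m$ of every probability vector. Start from weights $w_{j,0}=1$, and go through the next $m$ source samples $(x_t,y_t)$. In round $t$, choose for every $x$ a distribution $\mu_t(x)$ on $\Gamma$ such that
$$\sum_j w_{j,t-1}\,\eta_j\,A_j(x,\mu_t(x))\,d_j(x,e_y)\le\frac1m\sum_jw_{j,t-1}\qquad\text{for all }y.\tag{5}$$
This is possible by the minimax theorem for matrix games. Indeed, against any label distribution $r$, the nearest $v\in\Gamma$ satisfies $\mathbf 1\{d_j(x,v)\le0\}\,d_j(x,r)\le1/m$ for every $j$. Then update
$$Z_{j,t}=A_j(x_t,\mu_t(x_t))\,d_j(x_t,e_{y_t}),\qquad w_{j,t}=w_{j,t-1}(1+\eta_jZ_{j,t}).$$

**Removing the randomness.** Let $\bar\mu(x)=m^{-1}\sum_t\mu_t(x)$. The centerpoint theorem in dimension $K-1$ provides a point such that every closed half-space containing it has $\bar\mu(x)$-mass at least $1/K$. Let $\hat q(\cdot|x)$ be such a point. It lies in the convex hull of $\Gamma$, hence in $\Delta$. Taking the solution of least norm here and in (5) makes both choices measurable.

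## 5 Convergence Rate of the Estimator

**Assumption 3 (Ratio Model).** For some $\theta^*\in\mathbb R^s$ and every $x$, we have $p(y|x)\propto g_{\theta^*}(y,x)\,q(y|x)$.

Neither $f$ nor the set of possible parameters has to be bounded. Fix $h^*(x)\in\operatorname{argmax}_yp(y|x)$, and define the reweighted source regret by
$$r_a(x)=\max_y g_{\theta^*}(y,x)q(y|x)-g_{\theta^*}(a,x)q(a|x),\qquad \mathcal R(h)=\mathbb E_{Q_X}\,r_{h(X)}(X).$$

**Assumption 4 (Bounded Shift).** $dP/dQ\le C_{\max}$.

This is the constant of Proposition 1 in [1]. It allows covariate shift.

**Assumption 5 (Noise).** There are $B\ge1$ and $\beta_P,\beta_Q\in[0,1]$ such that, for every classifier $h$,
$$P_X(h\ne h^*)\le B\,\mathcal E_P(h)^{\beta_P},\qquad Q_X(h\ne h^*)\le B\,\mathcal R(h)^{\beta_Q}.$$

This is Tsybakov's condition [4]. It always holds with exponents zero, where $0^0=1$. The estimator does not use $B$, the exponents or $C_{\max}$.

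**Theorem 3 (One Frozen Classifier).** *Let $\mathcal H$ have Natarajan dimension at most $D$. Let $D,s\ge1$, $n,n'\ge2$ and $0<\delta<1/2$, and put*
$$\Lambda_Q=\frac{(D+s)\log n'+\log(1/\delta)}{n'},\qquad \Lambda_P=\frac{s\log n+\log(1/\delta)}{n}.$$
*With probability at least $1-\delta$ over $\mathcal D_Q$, the following holds for every target $P$ satisfying Assumptions 3–5. With probability at least $1-\delta$ over $\mathcal D_P$,*
$$\mathcal E_P(h_{\hat\theta})\le C\,C_{\max}\Big(\inf_{h\in\mathcal H}\mathcal R(h)+B\Lambda_Q^{1/(2-\beta_Q)}\Big)+C\,B\,\Lambda_P^{1/(2-\beta_P)},$$
*where $C$ depends only on $K$.*

The infimum is zero when $h^*\in\mathcal H$. The dimension $D$ is paid for by source samples alone. The part of the proof that concerns the source is the following lemma.

**Lemma 2.** *In the setting of Theorem 3, with probability at least $1-\delta$ over $\mathcal D_Q$, every target satisfying Assumptions 3 and 5 has*
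$$\inf_\theta\mathcal R(h_\theta)\le C\Big(\inf_{h\in\mathcal H}\mathcal R(h)+B\Lambda_Q^{1/(2-\beta_Q)}\Big).$$

For equal exponents and fixed constants, a learner that sees both datasets together can gain at most logarithmic factors in the worst case.

**Proposition 1.** *Let $1\le s\le D$, $1\le n\le n'$ and $\beta\in[0,1]$. There are $f$ and $\mathcal H$ of these dimensions for which every learner has*
$$\sup_{(P,Q)}\mathbb E\,\mathcal E_P(\hat h)\ge c_0\min\Big\{1,\ (D/n')^{1/(2-\beta)}+(s/n)^{1/(2-\beta)}\Big\}.$$
*The supremum is over pairs satisfying Assumptions 3–5 with $h^*\in\mathcal H$, $C_{\max}=2$ and $\beta_P=\beta_Q=\beta$. The constants $B$ and $c_0>0$ depend only on $K$.*

The proofs are given in the appendix.

## 6 Modeling the Posterior vs. Modeling the Decision

If $q(\cdot|x)$ can be estimated, any known change can be applied to the estimate, and the choice of link matters little. With such an estimate and a strongly convex likelihood, Maity et al. [3] obtain a better dependence on $n$ under low noise than Theorem 3.

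If $q(\cdot|x)$ cannot be estimated, the source data reveal only averages of posteriors over many inputs. A flat change has convex decision cells, so averaging posteriors that agree on a decision preserves that decision. Across a curved wall, two collections of posteriors can call for different decisions and still have the same average. This is why the link becomes decisive. For the same reason, Theorem 3 makes no claim that $\hat q$ is close to $q$, or that $\hat\theta$ is close to $\theta^*$.

The classifier $\hat q$ is related to *omnipredictors* [17], which are single predictors that can be post-processed for many losses. Recent work treats many downstream tasks [18], optimal deterministic predictors for binary labels [19], and multiclass labels [20]. Those results give an additive guarantee relative to the best hypothesis, under the posterior that generated the training labels. Theorem 3 accepts a constant factor on the approximation error. In return it covers an unknown change of posterior and adapts to the noise exponents of each target.

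## 7 Conclusions

With at least three labels, and with only the decision rule modeled, the posterior ratio is forced. Up to temperature and relabeling, no other smooth transitive group of changes lets source data improve the minimax rate for all its members. For log-linear ratios under bounded shift, the product of a frozen classifier and a small fitted ratio is enough to obtain this benefit. Two questions remain open: whether smoothness can be removed from Theorem 2, and for which classes $\mathcal H$ the frozen classifier can be computed efficiently.

## Appendix A, Proof for Lemma 1

We use two classical facts.

* A diffeomorphism between open convex sets of dimension at least two that maps segments into lines is the restriction of a projective transformation [21].
* Suppose a Lie group acts smoothly on a manifold. A smooth map into the manifold whose values lie in one orbit is also smooth as a map into the quotient of the group by the stabilizer. In other words, orbits are initial submanifolds [22, §5.14].

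Steps 4 and 5 use the connection form of web geometry [23]. For $K=3$, Step 5 is a version of Cartan's observation that a planar three-web with transitive symmetries has zero curvature.

**Step 1: quadratic maps.** Consider homogeneous quadratic maps $F:V\to V$. Write $[F]$ for the class of $F$ modulo the maps $v\mapsto\phi(v)v$ with $\phi$ linear. The group $GL(V)$ acts by $(A\cdot F)(v)=AF(A^{-1}v)$. Say that $F$ *preserves* a linear hyperplane $U\subset V$ if $F(U)\subset U$. This depends only on $[F]$.

Let $U_{ab}=\{v\in V:v_a=v_b\}$, and let $F_0(v)$ be the orthogonal projection of $(v_1^2,\dots,v_K^2)$ onto $V$. We claim:

(a) If $F$ preserves every $U_{ab}$, then $[F]\in\mathbb R[F_0]$.

(b) The hyperplanes preserved by $F_0$ are exactly the $U_{ab}$. In particular $[F_0]\ne0$.

(c) The stabilizer of the line $\mathbb R[F_0]$ is $G=\{\tau\pi:\ \tau\ne0,\ \pi\text{ a permutation}\}$.

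For (a), use coordinates $w_a=v_a-v_K$ for $a<K$. The difference of components $F_a-F_K$ vanishes when $w_a=0$, so it equals $w_aL_a(w)$ with $L_a$ linear. Preservation of $U_{ab}$ gives $L_a-L_b=k_{ab}(w_a-w_b)$. Summing around triples of indices shows that all $k_{ab}$ equal one number $k$; for $K=3$ there is only one pair. Hence $\phi=L_a-kw_a$ does not depend on $a$, and
$$F_a-F_K=k(v_a^2-v_K^2)+(\phi-2kv_K)(v_a-v_K).$$
This proves (a).

For (b), $F_0$ clearly preserves each $U_{ab}$. Suppose it preserves $V\cap\ell^\perp$, where $0\ne\ell\in V$. Then $\sum_a\ell_av_a^2$ vanishes on $V\cap\ell^\perp$. Adding a constant to all coordinates of such a $v$ does not change this sum, so it vanishes on the whole hyperplane $\ell^\perp\subset\mathbb R^K$. A quadratic form that vanishes on a hyperplane has rank at most two. Thus $\ell$ has at most two nonzero entries and is a multiple of some $e_a-e_b$.

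For (c), $G$ clearly stabilizes the line. If $A$ stabilizes it, then by (b) the adjoint $A^\top$ permutes the lines $\mathbb R(e_a-e_b)$. View these lines as the edges of the complete graph on $[K]$. Two of them span a plane containing a third exactly when the edges share a vertex. So the images of the $K-1$ edges at vertex $K$ meet pairwise and are linearly independent, and therefore form a star. After composing with a permutation, $A^\top(e_a-e_K)=\tau_a(e_a-e_K)$ for all $a<K$. Considering the image of $e_a-e_b$ gives $\tau_a=\tau_b$.

Since $K\ge3$, the factorization $\tau\pi$ of an element of $G$ is unique.

**Step 2: second derivatives.** For $R\in\mathcal T$ and $q\in\Delta$, put
$$F_{R,q}(v)=(dR_q)^{-1}\,d^2R_q(v,v).$$
Call each set $T(W_{ab})$ with $T\in\mathcal T$ a *sheet*. Since $T^{-1}$ is flat, this sheet is open in a hyperplane. It has $T(c)$ in its closure, and its direction is $dT_cU_{ab}$. Members of $\mathcal T$ map sheets to sheets.

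Let $\Sigma$ be a sheet with direction $U$, and let $\ell$ be a nonzero linear form on $V$ that vanishes on the direction of $R(\Sigma)$. Differentiating along $\Sigma$ gives $\ell(dR_qv)=0$ and $\ell(d^2R_q(v,v))=0$ for $v\in U$. These identities extend by continuity to the closure of $\Sigma$ in $\Delta$. The first says that $U=\ker(\ell\circ dR_q)$. The second then shows that
$$F_{R,q}\text{ preserves }U\quad\text{for every }q\in\overline\Sigma\cap\Delta.\tag{6}$$
By (a),
$$[F_{R,q}]\in dT_c\cdot\mathbb R[F_0]\qquad\text{whenever }R,T\in\mathcal T\text{ and }T(c)=q.\tag{7}$$

Suppose all the classes $[F_{R,q}]$ vanish. Each curve $t\mapsto R(q+tv)$ then has acceleration parallel to its velocity, so it is straight. Hence $R(q)=Mq/\sum_a(Mq)_a$ for an invertible matrix $M$, and we may take the denominator positive on $\Delta$. The matrix $M$ maps the positive orthant onto itself, so it permutes the coordinate rays. This is (1) with $\tau=1$.

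From now on, assume that some class $[F_{R,q}]$ is nonzero.

**Step 3: an invariant frame.** The chain rule gives
$$F_{RT,q}=F_{T,q}+(dT_q)^{-1}\cdot F_{R,T(q)}.$$
By transitivity, at *every* $q$ some $R\in\mathcal T$ therefore has $[F_{R,q}]\ne0$. By (7) and (c), all derivatives $dT_c$ with $T(c)=q$ lie in one coset of $G$. This coset is determined by the line $\mathbb R[F_{R,q}]$, which varies smoothly near $q$. The second classical fact shows that we have a smooth map $\Delta\to GL(V)/G$.

Since $\Delta$ is contractible, this map has a smooth lift $A:\Delta\to GL(V)$ with $A(c)=\mathrm{id}$. Define the $V$-valued one-form $\omega_q=A(q)^{-1}$. The chain rule gives $dT_qA(q)\in A(T(q))G$. Thus
$$T^*\omega=\lambda_T\,\pi_T\,\omega\qquad(T\in\mathcal T),\tag{8}$$
where $\lambda_T$ is a smooth nowhere-zero function. The permutation $\pi_T$ is constant because $\Delta$ is connected.

Write $\omega_{ab}=\omega_a-\omega_b$, and let $\partial_v$ denote the ordinary directional derivative. We claim that
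$$(\partial_v\omega_{ab})_q(w)=0\qquad\text{for }v,w\in U:=\ker(\omega_{ab})_q.\tag{9}$$
Indeed, $U=A(q)U_{ab}$ is the direction of a sheet $\Sigma$ with $q$ in its closure. At any $q'\in\Sigma$, choose $R$ with $[F_{R,q'}]\ne0$. By (6), (7) and (b), the hyperplane $A(q')^{-1}U$ is one of the finitely many $U_{ij}$. For $q'$ near $q$ it must be $U_{ab}$, by continuity. So $(\omega_{ab})_{q'}(w)=0$ on $\Sigma$ near $q$. Differentiating along $\Sigma$ and letting $q'\to q$ proves (9).

**Step 4: the connection form.** By (9), $d\omega_{ab}$ vanishes on $\ker\omega_{ab}$. The forms $\zeta_a=\omega_{aK}$, $a<K$, are a basis of one-forms, so $d\zeta_a=\alpha_a\wedge\zeta_a$ for smooth one-forms $\alpha_a$. Restricting $d(\zeta_a-\zeta_b)$ to $\{\zeta_a=\zeta_b\}$ shows that $\alpha_a-\alpha_b$ lies in the span of $\zeta_a$ and $\zeta_b$.

Hence the coefficient of $\zeta_i$ in $\alpha_a$ is the same for all $a\ne i$. Let $\alpha$ be the one-form with these coefficients. It differs from $\alpha_a$ by a multiple of $\zeta_a$, so
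$$d\omega=\alpha\wedge\omega.$$
Since $\dim V\ge2$, this equation determines $\alpha$. Multiplying $\omega$ by a nowhere-zero function $\lambda$ adds $d\lambda/\lambda$ to $\alpha$. By (8),
$$T^*\alpha=\alpha+d\lambda_T/\lambda_T,\qquad T^*d\alpha=d\alpha.$$

**Step 5: the curvature vanishes.** Suppose $d\alpha\ne0$ at some point, and hence at all points. Rescale $\omega$ by a positive function so that $d\alpha$ has norm one in the Riemannian metric $|\omega|^2$. This leaves $d\alpha$ and the form of (8) unchanged.

Each $T$ preserves $d\alpha$ and multiplies the metric by $\lambda_T^2$. Therefore $\lambda_T=\pm1$ and $T^*\alpha=\alpha$. Write $\alpha=\langle k,\omega\rangle$ with $k:\Delta\to V$ smooth. Then $k\circ T=\pm\pi_Tk$. By transitivity $k$ takes finitely many values, so it is constant. But now
$$d\alpha=\langle k,d\omega\rangle=\alpha\wedge\alpha=0,$$
a contradiction.

We return to the original $\omega$. Since $d\alpha=0$, we have $\alpha=d\varphi$ with $\varphi(c)=0$, and $e^{-\varphi}\omega$ is closed. Define $\psi$ by $d\psi=e^{-\varphi}\omega$ and $\psi(c)=0$. It is a local diffeomorphism with $d\psi_c=\mathrm{id}$.

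By (8), $d(\psi\circ T)=\tau\,\pi_T\,d\psi$ for a nowhere-zero function $\tau$. Applying $d$ gives $d\tau\wedge d\psi=0$, so $\tau$ is constant. This proves (2).

By (9), the Hessian of $\psi_{ab}$ vanishes on $\ker d\psi_{ab}$. Its level hypersurfaces thus have zero second fundamental form and locally coincide with their tangent hyperplanes. On any segment in $\Delta$, the set where the derivative of $\psi_{ab}$ along the segment vanishes is therefore both open and closed. So this derivative has constant sign, which proves (3). ∎

## Appendix B, Proof for Theorem 2

A map of the form (1) is flat, because $g_aq_{\pi(a)}^\tau=g_bq_{\pi(b)}^\tau$ is equivalent to a linear equation in $q$. The last statement of the theorem follows from the first and Theorem 1. It remains to show that the map $\psi$ of Lemma 1 is a multiple of the centered logarithm.

**Step 1: superlevel sets.** By (3) and the invertibility of $d\psi$, the map $\psi$ is injective. Applying (3) at $c$ gives
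$$\operatorname{sign}\psi_{ab}(q)=\operatorname{sign}(q_a-q_b).\tag{10}$$
For $t\ge0$ put $S_{ab}(t)=\{\psi_{ab}>t\}$, and suppose this set is nonempty. Then $t$ is a value of $\psi_{ab}$, so (3) gives $S_{ab}(t)=\{q\in\Delta:\langle\ell,q\rangle>0\}$ for some $\ell\in\mathbb R^K$.

By (10), this set lies in $\{q_a>q_b\}$. Every vertex $e_i$ with $i\ne a$ is a limit of points with $q_a<q_b$, so $\ell_i\le0$. Hence $\ell_a>0$, and
$$S_{ab}(t)=\Big\{q:\ q_a>\sum_{i\ne a}\nu^{ab}_i(t)\,q_i\Big\},\qquad \nu^{ab}_i(t)\ge0.\tag{11}$$
In particular, a nonempty $S_{ab}(t)$ contains all points of $\Delta$ near $e_a$.

**Step 2: $\psi$ is onto.** The set $\Omega=\psi(\Delta)$ is open and connected, and the affine maps in (2) act transitively on it. Suppose $\Omega\ne V$, and let $\rho(u)=\operatorname{dist}(u,V\setminus\Omega)$. Then
$$\rho(\tau_T\pi_Tu+v_T)=|\tau_T|\,\rho(u).$$
By Rademacher's theorem, $\rho$ is differentiable at some point of $\Omega$. By transitivity it is differentiable throughout $\Omega$, and its gradients differ only by signs and permutations.

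Along any segment in $\Omega$, the derivative of $\rho$ thus takes finitely many values. By Darboux's theorem it is constant. So $\rho$ is locally affine, and by connectedness $\rho(u)=\rho(0)+\langle k,u\rangle$ on $\Omega$ for some $k\in V$. Since $\rho$ is positive on $\Omega$ and vanishes on its nonempty boundary, we have $k\ne0$ and
$$\Omega=\{u:\ \rho(0)+\langle k,u\rangle>0\}.$$

Choose $a$ with $k_a<0$, and put $t_0=\rho(0)/|k_a|$. On the open segment from $c$ to $e_a$, (10) gives $\psi=t(e_a-c)$, where $t=\psi_{ab}$ for every $b\neq a$. Membership in $\Omega$ forces $t<t_0$. By Step 1, $S_{ab}(t_0)$ is therefore empty for every $b\ne a$.

Thus all the forms $u_a-u_b$ with $b\ne a$ are bounded above on the half-space $\Omega$. Linear forms bounded above on a half-space are proportional, which is impossible here because $K\ge3$. Hence $\psi$ is a diffeomorphism onto $V$.

**Step 3: only two coordinates matter.** Let $a,b,i$ be distinct and $t\ge0$. By surjectivity, some $q$ has $\psi_{ia}(q)>0$ and $\psi_{ab}(q)>t$. Then $q_i>q_a>\nu_i^{ab}(t)q_i$, so $\nu_i^{ab}(t)<1$.

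The remaining coefficient $\nu_b^{ab}(t)$ must be unbounded in $t$. Otherwise one point near $e_a$ would belong to every $S_{ab}(t)$.

Now, for any $t'\ge0$, choose $q$ with $\psi_{ia}(q)>t'$ and $\psi_{ab}(q)>t$. By (11),
$$q_i>\nu_a^{ia}(t')\,q_a\ge\nu_a^{ia}(t')\,\nu_i^{ab}(t)\,q_i.$$
Since $\nu_a^{ia}(t')$ is unbounded, $\nu_i^{ab}(t)=0$. So $q_a/q_b$ is constant on each level set $\{\psi_{ab}=t\}$ with $t\ge0$. Exchanging $a$ and $b$ gives the same for $t\le0$.

**Step 4: the functional equation.** We can now write $\log(q_a/q_b)=\chi_{ab}(\psi_{ab}(q))$, where $\chi_{ab}$ is continuous and $\chi_{ab}(0)=0$. For distinct $a,b,i$ and all real $t,t'$,
$$\chi_{ab}(t)+\chi_{bi}(t')=\chi_{ai}(t+t').$$
Setting $t=0$ or $t'=0$ shows that functions sharing their first or their second index coincide. So all of them equal one continuous additive function, which is linear and nonzero. Hence $\psi$ is a nonzero multiple of the centered logarithm, and (2) becomes (1). ∎

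## Appendix C, Proofs for Lemma 2, Theorem 3 and Proposition 1

Constants $C$ depend only on $K$. We use the relative deviation inequality of Vapnik and Chervonenkis [24, §5.1] in the following form. Suppose a class of events has at most $\Pi$ traces on any $2m$ points. Then, with probability at least $1-\delta$ over $m$ independent samples, every event $E$ in the class satisfies
$$|\mathbb P_m(E)-\mathbb P(E)|\le C\big(\sqrt{\mathbb P(E)\,\lambda}+\lambda\big),\qquad\lambda=\frac{\log(8\Pi/\delta)}m.\tag{12}$$
We also use two counting bounds. The class $\mathcal H$ has at most $(kK^2)^D$ patterns on $k$ points [25]. Any $M$ affine functions on $\mathbb R^s$ have at most $(2M+1)^s$ sign patterns.

**Proof of Lemma 2.**

*The finite set of pairs.* Since $g_\theta(y,x)=\exp(-\max_b\theta^\top(f(b,x)-f(y,x)))$ and $e^{-m}\le1/m$, equal signatures at $x$ imply
$$\max_y|g_\theta(y,x)-g_{\theta'}(y,x)|\le1/m.$$
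The logarithm of the number of signature patterns on $2m$ points is at most $C(D+s)\log n'$. Apply (12) to the sets on which two signatures differ. With probability at least $1-\delta/2$, every pair in $\mathcal H\times\mathbb R^s$ has a representative in $\mathcal N$ with the same signature outside a set of $Q_X$-mass $C\Lambda_Q$.

*The tests.* Condition on the first $m$ samples, and let $J$ be the number of tests. By (5), $w_{j,m}\le eJ$ for every $j$. Let $\mathbb E_t$ denote expectation given the past. Since $(1+u)^{-1}\le1-u+2u^2$ for $|u|\le1/2$, the product
$$\prod_{t\le m}\frac{\exp\big(\eta_j\mathbb E_tZ_{j,t}-2\eta_j^2\,\mathbb E_tZ_{j,t}^2\big)}{1+\eta_jZ_{j,t}}$$
has expectation at most one. By Markov's inequality and a union bound, with probability at least $1-\delta/2$ every test satisfies
$$\sum_t\big(\eta_j\mathbb E_tZ_{j,t}-2\eta_j^2\,\mathbb E_tZ_{j,t}^2\big)\le\log(2eJ^2/\delta)\le Cm\Lambda_Q.$$
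Put $\bar A_j(x)=A_j(x,\bar\mu(x))$. As $A_j$ is linear in $\mu$ and $Z_{j,t}^2\le A_j(x_t,\mu_t(x_t))$, we obtain
$$\mathbb E_{Q_X}\big[\bar A_j(X)\,d_j(X,q(\cdot|X))\big]\le2\eta_j\,\mathbb E_{Q_X}\bar A_j+C\Lambda_Q/\eta_j.\tag{13}$$
Neither of these two events involves the target. We work on their intersection.

*Regret.* Fix a target, and put $\beta=\beta_Q$ and $\varepsilon=\Lambda_Q^{1/(2-\beta)}$. We may assume $B\varepsilon\le1$, since otherwise the claim is trivial. Then $\varepsilon^{1-\beta}/B\ge\Lambda_Q\ge1/n'$, so the grid contains an $\eta$ with
$$\frac{\varepsilon^{1-\beta}}{8B}<\eta\le\frac{\varepsilon^{1-\beta}}{4B}.$$
Take any $h^\circ\in\mathcal H$, and let $(h,\theta)\in\mathcal N$ represent $(h^\circ,\theta^*)$. For the test $j=(h,\theta,a,\eta)$, write $\bar A_a=\bar A_j$ and $I_a=\mathbb E_{Q_X}[\bar A_ar_a]$.

Where the two signatures agree and $a\ne h(x)$,
$$d_j(x,q(\cdot|x))\ge r_a(x)-r_{h^\circ(x)}(x)-1/m.$$
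Where they differ, we use $d_j\ge r_a-2$. Thus (13) gives
$$I_a\le\mathcal R(h^\circ)+2\eta\,\mathbb E_{Q_X}\bar A_a+CB\varepsilon.\tag{14}$$

Apply Assumption 5 to the classifier that equals $a$ on $\{\bar A_a>u\}$ and $h^*$ elsewhere. Integrating over $u\in[0,1]$ and using Jensen's inequality yields $\mathbb E_{Q_X}[\bar A_a\mathbf 1\{a\ne h^*\}]\le BI_a^\beta$. If $a=h^*(x)$ and $\bar A_a(x)>0$, then $h(x)\ne h^*(x)$. Hence
$$\mathbb E_{Q_X}\bar A_a\le BI_a^\beta+B\,\mathcal R(h^\circ)^\beta+C\Lambda_Q.$$
For every $t\ge0$ we have $2\eta Bt^\beta\le\varepsilon^{1-\beta}t^\beta/2\le(\varepsilon+t)/2$. Substituting into (14) gives
$$I_a\le3\mathcal R(h^\circ)+CB\varepsilon.$$

Finally, if $h_\theta(x)=a\ne h(x)$, the closed half-space $\{v:d_j(x,v)\le0\}$ contains the centerpoint $\hat q(\cdot|x)$. So $\bar A_a(x)\ge1/K$. Therefore
$$\mathcal R(h_\theta)\le\mathcal R(h)+K\sum_aI_a\le C\big(\mathcal R(h^\circ)+B\varepsilon\big).$$
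Taking the infimum over $h^\circ$ completes the proof. ∎

**Proof of Theorem 3.** Let
$$w(x)=\frac{(dP_X/dQ_X)(x)}{\sum_yg_{\theta^*}(y,x)\,q(y|x)}.$$
Then $(dP/dQ)(x,y)=w(x)g_{\theta^*}(y,x)$. Since $\max_yg_{\theta^*}(y,x)=1$ and all labels have positive source probability, $w\le C_{\max}$ almost surely. Thus, for every classifier $h$,
$$\mathcal E_P(h)=\mathbb E_{Q_X}\big[w(X)\,r_{h(X)}(X)\big]\le C_{\max}\mathcal R(h).\tag{15}$$

Condition on $\mathcal D_Q$. We may assume $\Lambda_P\le1$. The label $h_\theta(x)$ is determined by the signs of at most $K^2$ affine functions of $\theta$. So (12) holds with $\lambda\le C\Lambda_P$ for all events of the form $\{h_\theta(X)\ne Y,\ h_{\theta'}(X)=Y\}$. Since $\hat\theta$ minimizes the empirical error, every $\theta$ satisfies
$$\mathcal E_P(h_{\hat\theta})\le\mathcal E_P(h_\theta)+C\sqrt{\Lambda_P\,P_X(h_{\hat\theta}\ne h_\theta)}+C\Lambda_P.$$

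Write $t=\mathcal E_P(h_{\hat\theta})$. If $t>2\mathcal E_P(h_\theta)$, Assumption 5 gives $P_X(h_{\hat\theta}\ne h_\theta)\le2Bt^{\beta_P}$, and solving for $t$ gives $t\le CB\Lambda_P^{1/(2-\beta_P)}$. In all cases,
$$t\le2\inf_\theta\mathcal E_P(h_\theta)+CB\Lambda_P^{1/(2-\beta_P)}.$$
Combine this with (15) and Lemma 2. ∎

**Proof of Proposition 1.** We use the standard hypercube construction [5] twice. Let $\mathcal X=\{0,\dots,D\}$, and let $\mathcal H$ consist of the $\{1,2\}$-valued classifiers with $h(0)=1$. For $1\le x\le s$, let $f(1,x)$ be the $x$-th basis vector of $\mathbb R^s$. Let $f$ vanish otherwise.

Take $(k,m)=(D,n+n')$ or $(k,m)=(s,n)$, and put
$$\varepsilon=c_1\min\{1,(k/m)^{1/(2-\beta)}\},\qquad\gamma=\varepsilon^{1-\beta}/2.$$
Let $P_X=Q_X$ give mass $\varepsilon^\beta/k$ to each of $1,\dots,k$, and the remaining mass to $0$. At all inputs outside $\{1,\dots,k\}$, let both posteriors be proportional to $(2,1,\dots,1)$. For $\xi\in\{\pm1\}^k$ and $1\le x\le k$, set
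$$p(\cdot|x)\propto(2e^{\gamma\xi_x},2,1,\dots,1).$$
In the first case let $Q=P$. In the second let $q(\cdot|x)\propto(2,2,1,\dots,1)$ for $1\le x\le k$. Assumptions 3 and 4 hold with $C_{\max}=2$, and $h^*\in\mathcal H$.

A wrong label costs at least a constant multiple of $\gamma$ at $1,\dots,k$, and at least a constant at $0$. Any mass $t\le\varepsilon^\beta$ satisfies $t\le(2\gamma t)^\beta$. Also $\mathcal R\ge e^{-1/2}\mathcal E_P$. Hence Assumption 5 holds with $B$ depending only on $K$.

Only $m$ observations depend on $\xi$. Neighboring sign vectors therefore give data laws with Kullback–Leibler divergence at most $Cm\varepsilon^{2-\beta}/k$. For small $c_1$, their total variation distance is at most $1/2$. As in Theorem 1, the minimax risk is at least a constant multiple of $\gamma\varepsilon^\beta=\varepsilon/2$. Taking the larger of the two cases and using $n+n'\le2n'$ proves the claim. ∎
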